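# Splitting a double district: asymptotically tight bounds on the loss in Polsby-Popper compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to draw two majority-minority districts is to optimize the shape of a "double district" and then cut it in two, relying on the pancake theorem. We ask how much compactness the second step can cost. In our model, a simple polygon with inverse Polsby-Popper score at most $z$ is split into $k$ contiguous districts. The districts must share $d$ attributes equally, up to an arbitrarily small tolerance, and their boundaries may be drawn anywhere. For two districts that share population and minority margin, we show that the best average inverse score is $(49/18+o(1))z$ in the worst case, as $z\to\infty$. For all $k\ge2$, $d\ge1$, and $z\ge2$, the worst case is $\Theta(k(z+d))$. For fixed $k$ and $d$, the loss factor as $z\to\infty$ is within 4 of $(2d/(d+1))^2k$. The lower bounds come from explicit examples and also apply to plans built from geographic units.

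## 1. Introduction

A district with area $A$ and perimeter $P$ has Polsby-Popper score $4\pi A/P^2$. For optimization, it is convenient to use the reciprocal:

$$\text{(inverse Polsby-Popper score)}\qquad z=\frac{P^2}{4\pi A}.$$

Disks have $z=1$, and larger values indicate worse shapes. Belotti, Buchanan, and Ezazipour (2025) minimize this score, and its average over a plan, with mixed-integer second-order cone programs.

In their study of Alabama (Section 3.1.2), they find an optimally compact majority-Black region with the population of two districts. Appealing to the pancake theorem, they hypothesize that such a *double district* can be divided into two majority-Black districts. The pancake theorem says that one line can halve two masses in the plane. It does not say that the halves of a region are contiguous or compact. This leaves a natural question: what does the score of a double district guarantee about the districts inside it?

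### 1.1. Our Contributions

Suppose that a simple polygon with inverse score at most $z$ must be split into $k$ contiguous districts that share $d$ attributes equally, up to an arbitrarily small tolerance. Let $Z(k,d,z)$ be the worst-case value of the best average inverse score, when boundaries may be drawn anywhere. The double district corresponds to $k=d=2$. We prove the following.

1. *Double districts* (Theorem 5). We have $Z(2,2,z)=\frac{49}{18}z+O(z^{3/4})$.
2. *Many districts* (Theorem 4). For fixed $k\ge2$ and $d\ge1$, the ratio $Z(k,d,z)/z$ is within $4+o(1)$ of $\left(\frac{2d}{d+1}\right)^2k$ as $z\to\infty$.
3. *All parameters* (Theorem 3). We have $Z(k,d,z)=\Theta(k(z+d))$, with absolute constants, for all $k\ge2$, $d\ge1$, and $z\ge2$.

One might expect a factor of two for a double district, since each district could keep the whole perimeter and half the area. The true factor, $49/18\approx2.72$, is larger because one district can be forced to wrap around the other. The lower bound persists if we only ask for two majority-minority districts with populations within $\pm5\%$ of ideal.

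### 1.2. Outline

Section 2 reviews earlier work and fixes notation. Section 3 constructs the hard instances. Section 4 develops a slicing method and determines the order of the loss. Section 5 finds the leading constants. Section 6 concludes.

## 2. Background and Literature Review

### 2.1. Pancake Theorems and Compactness

The pancake theorem is the planar ham sandwich theorem (Stone and Tukey 1942). It extends to $k$ convex pieces with equal shares of two masses; see Bespamyatnikh et al. (2000) and the survey of Roldán-Pensado and Soberón (2022). Soberón (2017), Giansiracusa and Ricciardi (2017), and DeFord et al. (2023) discuss applications to districting.

The closest results are those of Bose et al. (2007) and Bereg et al. (2006), who divide two masses in a simple polygon along geodesics. Their pieces are relatively convex, so no piece has a longer perimeter than the polygon. Taking area as one of the masses essentially settles our case $d=1$, with loss factor $k$. When $d=2$, both masses are already in use, and the areas are uncontrolled.

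*Example.* Spread two groups uniformly over tiny squares of side $\omega$ in the bottom corners of a unit square. The only line that halves both groups cuts off a $1\times\omega/2$ rectangle. Its inverse score is unbounded as $\omega\to0$. $\square$

For more masses, Akopyan and Karasev (2013) cut a $1/k$ share of three planar masses with one convex set. Advani and Asudeh (2026, Appendix A) divide any number of colors among connected regions, counting the boundary curves rather than their lengths. Pach and Tardos (2026) cut a fat convex body into $2^i$ comparably fat pieces of equal area. For the Polsby-Popper score itself, Alexeev and Mixon (2018) prove a conflict with the efficiency gap, and Haunert et al. (2026) study the complexity of optimization. We know of no earlier matching bounds on $Z(k,d,z)$ for $d\ge2$.

Our proofs borrow several ideas. The rounding in Lemma 4 follows Beck and Fiala (1981). Lemma 2 uses thin triangles in the sense of Gromov (1987). Lemma 1(b) is a planar relative of the short balanced cuts of Papasoglu (2009). Cut lengths of order $\sqrt d$ are familiar from sweepouts (Guth 2009). Section 5.2 parametrizes cuts by a sphere, as in Hobby and Rice (1965) and Alon and West (1986).

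### 2.2. Terminology and Notation

A *polygon* is a closed simple polygon, and all arcs and walks are polygonal. A *crosscut* is a simple arc that joins two boundary points through the interior. We write $A(D)$, $P(D)$, and $z(D)$ for the area, perimeter, and inverse score of $D$. Shortest-path distance within a polygon $Q$ is $\operatorname{dist}_Q$.

An *attribute* on a polygon $R$ is an integrable function $f$, and $f(D):=\int_Df$. Area is the attribute $f\equiv1$. A *plan* partitions $R$ into $k$ polygonal districts $D_1,\dots,D_k$ with disjoint, nonempty, connected interiors. Its *score* is $\frac1k\sum_jz(D_j)$. Given attributes $f_1,\dots,f_d$, a plan is *$\varepsilon$-balanced* if $|f_i(D_j)-f_i(R)/k|\le\varepsilon$ for all $i,j$. Define

$$Z(k,d,z):=\sup_{\substack{R:\ z(R)\le z\\ f_1,\dots,f_d,\ \varepsilon>0}}\ \inf\{\text{score of an }\varepsilon\text{-balanced plan of }R\}.$$

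For majority-minority districts, let $f_1$ be population. Let $f_2$ be the *minority margin*, i.e., the minority voting age population minus half of the total voting age population. If $f_2(R)>0$ and $\varepsilon$ is small, then every district in an $\varepsilon$-balanced plan is majority-minority.

An error is *negligible* if the construction can make it smaller than any prescribed positive number. By integrability, a set of negligible area carries a negligible amount of each attribute.

We use three published results.

- *Sperner's covering lemma.* If three closed sets cover a triangle and each contains a different side, then they have a common point.
- *The Borsuk-Ulam theorem.* Every continuous odd map $S^3\to\mathbb R^3$ has a zero.
- *Necklace splitting* (Alon 1987). Given $n$ nonatomic probability measures on an interval, at most $(k-1)n$ cuts give subintervals that can be sorted into $k$ groups, each having $1/k$ of every measure.

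## 3. Regions That Are Hard to Split

Throughout, let $n=d+1$ and $\rho=2d/(d+1)$. Our first example consists of $n$ narrow roads that meet at a hub. Each attribute sits at the end of its own road, and the last road leads to almost all of the land.

**Theorem 1.** *Let $k\ge2$, $d\ge1$, $z>1$, and $\tau=1+(k-1)\rho$. Then*

$$Z(k,d,z)\ \ge\ \frac{\big(\tau(\sqrt z-1)+1\big)^2}{k}.$$

*In particular, $Z(2,2,z)\ge(7\sqrt z-4)^2/18$.*

*Proof.* Draw $n$ segments of length $L$ from the origin. The first $d$ point in distinct directions into the right half-plane, and the last points left. Thicken them into roads of width $\omega$, joined by a hub of diameter $O(\omega)$. At the far end of the last road, attach a convex polygon that tends to a unit disk as $\omega\to0$. The resulting polygon $R$ satisfies

$$A(R)\to\pi,\qquad P(R)\to2nL+2\pi,\qquad\sqrt{z(R)}\to1+nL/\pi.$$

Fix a small $\theta>0$. The *end* of a road is its final stretch of length $\theta L$; the last end also includes the attached polygon. For $i\le d$, spread one unit of attribute $i$ uniformly over end $i$. Consider any plan in which

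$$\text{every district has }f_1(D_j)\ge\tfrac1{2k}\text{ and }f_i(D_j)>0\text{ for all }i.\tag{1}$$

This includes all $\varepsilon$-balanced plans for small $\varepsilon$.

By (1), each district has diameter at least $\theta L/(2k)$. A district whose interior misses the last end has area $O(\omega)$, so its inverse score tends to infinity. We may therefore assume that the interior of every district meets all $n$ ends.

Cut across all roads at distance $t$ from the origin, where $O(\omega)<t<(1-\theta)L$ and the cuts avoid the vertices of the plan. This leaves a central part and $n$ outer parts. Consider the components of the district interiors within the central part. Let $\deg(c)$ be the number of cuts that component $c$ touches, and keep only those with $\deg(c)\ge2$.

Each district connects all $n$ outer parts, so

$$\sum_c(\deg(c)-1)\ge k(n-1).$$

Now form a graph by joining each component to the outer parts that it touches. Add a vertex outside $R$ and join it to all outer parts. This graph is simple, planar, and bipartite, so it satisfies $|E|\le2|V|-4$. Equivalently,

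$$\sum_c(\deg(c)-2)\le n-2.$$

Twice the first inequality minus the second gives $\sum_c\deg(c)\ge2k(n-1)-(n-2)=n\tau$.

Each contact between a component and a cut accounts for a segment whose two endpoints lie on that district's boundary. Integrating over $t$ and adding the boundary of the attached polygon gives

$$\sum_jP(D_j)\ge2n\tau(1-\theta)L+2\pi-o(1).$$

By the Cauchy-Schwarz inequality,

$$\frac1k\sum_jz(D_j)\ \ge\ \frac{\big(\sum_jP(D_j)\big)^2}{4\pi kA(R)}.\tag{2}$$

Let $\omega\to0$, then $\theta\to0$, and finally let $1+nL/\pi$ increase to $\sqrt z$. $\square$

*Example.* Take $k=d=2$, and suppose that everyone is of voting age. Put the minority group, with 60% of the population, at end 1. Put everyone else at end 2. Consider two majority-minority districts with populations within $\pm5\%$ of ideal. Each has at least 47.5% of all people, so its minority residents make up between 23.75% and 36.25% of all people. Thus (1) holds, and the lower bound applies. It applies in particular to plans built from polygonal units, however small. $\square$

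The second example shows that many attributes are costly even in a square.

**Theorem 2.** *If $k\ge2$, $d\ge2$, and $z\ge4/\pi$, then $Z(k,d,z)\ge kd/(16\pi)$.*

*Proof.* Divide the unit square into $m^2$ equal squares, where $m=\lceil\sqrt d\rceil$. Concentrate attribute $i$ within distance $\eta$ of the center of the $i$th square. For small $\varepsilon$, each district must reach all $d$ of these locations.

Thus a circle of radius $t\in(\eta,1/(2m))$ about any of the $d$ centers meets the interior of every district. It therefore contains at least two boundary points of each. Integrating over $t$ gives $P(D_j)\ge d/m-2d\eta\ge\sqrt d/2-2d\eta$. Apply (2) and let $\eta\to0$. $\square$

## 4. Slicing a Region into Contiguous Districts

How can we split a region many times without the perimeters growing at every step? The key is to track perimeter minus a distance.

**Definition 1 (bead).** A *bead* is a polygon $B$ with two distinct boundary points $p,q$, called its *poles*. The two boundary arcs between them are its *banks*. Its *cost* is

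$$c(B):=P(B)-\operatorname{dist}_B(p,q).$$

Each bank has length at most $c(B)$, because the other bank has length at least $\operatorname{dist}_B(p,q)$.

### 4.1. Short Cuts

In a polygon of area $A$, a *fork* consists of three arcs from an interior point to three distinct boundary points, its *feet*. The arcs run through the interior, meet only at their common start, and are each shorter than $\sqrt A$.

**Lemma 1.** *Let $Q$ be a polygon of area $A$.*

*(a) If three points divide $\partial Q$ into three arcs, then some fork has a foot in the relative interior of each arc.*

*(b) Some crosscut shorter than $2\sqrt A$ divides $Q$ into two parts, each of area less than $6A/7$.*

*Proof.* For each closed arc in (a), take the points of $Q$ that have a nearest boundary point on that arc. By Sperner's covering lemma, these three closed sets share a point $o$. It is interior because the three arcs have no common point. Join $o$ to a nearest point $u_i$ on each arc. These segments are radii of a disk inside $Q$, so their length is at most $\sqrt{A/\pi}$. A small perturbation gives the fork.

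For (b), map each $x\in Q$ to a nearest boundary point, and let $\nu$ be the image of area under this map. If $x$ maps to $v$, then $2x-v\in Q$. Hence $\nu(\{v\})\le A/4$ for every $v$. By walking around the boundary, we can therefore choose three arcs, with endpoints of measure zero, that each have measure greater than $A/7$.

Take $o,u_1,u_2,u_3$ as above for these arcs. At least two of the $u_i$ are distinct, so the segments $ou_i$ cut $Q$ into two or three sectors. Let $x$ lie inside a sector and map to $v$. Every point of the segment $xv$ other than $x$ has $v$ as its unique nearest boundary point. So, if this segment meets $ou_i$, then $v=u_i$. In all cases, $v$ lies on the sector's own boundary arc.

That arc misses the interior of one of our three arcs, so the sector has area less than $6A/7$. The largest sector has area at least $A/3$, and its two segments form the required crosscut. $\square$

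**Lemma 2.** *Let $B$ be a bead of area $A$ with poles $p,q$, and let $x$ be in the relative interior of one bank. Some crosscut from $x$ to the relative interior of the other bank splits $B$ into two beads, with poles $p,x$ and $x,q$, whose costs sum to at most $c(B)+6\sqrt A$.*

*Proof.* Apply Lemma 1(a) to the points $p,x,q$. Let $r_p,r_x,r_q$ be their distances within $B$ to the fork. The fork separates these points from each other, and any two of its points are joined by a path shorter than $2\sqrt A$. Thus

$$\operatorname{dist}_B(p,x)\ge r_p+r_x,\quad\operatorname{dist}_B(x,q)\ge r_x+r_q,\quad\operatorname{dist}_B(p,q)<r_p+r_q+2\sqrt A.$$

Perturb a shortest path from $x$ to the foot on the other bank into a crosscut $\chi$ with $|\chi|<r_x+2\sqrt A$. Distances within the two new beads are no smaller than in $B$. So the total cost increases by at most

$$2|\chi|+\operatorname{dist}_B(p,q)-\operatorname{dist}_B(p,x)-\operatorname{dist}_B(x,q)<6\sqrt A.\qquad\square$$

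### 4.2. Strings of Beads

**Definition 2 (string).** A *string* in a bead $Q$ is a sequence of disjoint beads in the interior of $Q$, joined pole to pole by disjoint simple arcs called *links*. The first link starts at one pole of $Q$, and the last ends at the other. Links meet the beads and $\partial Q$ only at their endpoints. The *cost* of a string is the sum of its bead costs and link lengths. A string is *full* if its beads cover all but a negligible area of $Q$.

To *shrink* a bead, move its vertices and poles slightly inward, so that the new bead lies in the interior of the old one. This changes its area, perimeter, and internal distances negligibly. Note that replacing a bead of a string by a string inside that bead gives another string.

**Lemma 3.** *A bead $B$ of area $A$ contains a full string of cost at most $c(B)+11\sqrt A$ that has at most three beads, each of area less than $6A/7$.*

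*Proof.* Take the crosscut $\sigma$ from Lemma 1(b), perturbed to avoid the poles. If $\sigma$ separates the poles, give its two sides a common pole on $\sigma$. By the triangle inequality, the total cost increases by at most $2|\sigma|<4\sqrt A$.

Otherwise, $\sigma$ separates a polygon $B_1$ from a bead $B_2$ that contains both poles. Here $P(B_1)+c(B_2)\le c(B)+4\sqrt A$. Apply Lemma 2 to $B_2$ at a point $x$ inside a segment of $\sigma$, obtaining beads $B'$ and $B''$. Slide their poles at $x$ slightly apart along $\sigma$, and use these two points as the poles of $B_1$. The beads $B',B_1,B''$ now meet pole to pole. Their total cost is at most $c(B)+10\sqrt A$, up to a negligible error.

In either case, shrink the beads and add short links at the old poles. $\square$

**Lemma 4.** *Let $Q$ be a bead of area $A$ with $n$ attributes, and suppose that it contains a full string of cost $c$. Put $c'=c+600\sqrt{nA}$. Some crosscut between the poles of $Q$ has length at most $c'$ and halves every attribute up to a negligible error. Moreover, each side contains a full string of cost at most $c'$.*

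*Proof.* Write $f(B)\in\mathbb R^n$ for the attribute vector of a bead. We maintain weights $g(B)\in[0,1]$ such that $\sum_Bg(B)f(B)=f(Q)/2$, up to a negligible error. Initially, all weights are $1/2$. Call a bead *fractional* if $0<g(B)<1$.

At the start of round $i=0,1,2,\dots$, the fractional beads have total area at most $A/4^i$. Let $\theta_i=A/(4^{i+1}n)$ and perform two steps.

1. *Refine.* Apply Lemma 3 to fractional beads until each has area at most $\theta_i$. New beads inherit their parent's weight.
2. *Round.* If more than $n$ beads are fractional, their attribute vectors are linearly dependent. Move their weights along this dependence until one reaches 0 or 1. Repeat until at most $n$ beads are fractional.

The fractional area is now at most $n\theta_i=A/4^{i+1}$, as required.

To bound the cost, consider the beads refined in round $i$ whose areas lie in $(\theta_i(7/6)^j,\theta_i(7/6)^{j+1}]$, where $j\ge0$. None descends from another, so they are disjoint. The square roots of their areas sum to at most

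$$\frac{A/4^i}{\sqrt{\theta_i(7/6)^j}}=2^{1-i}(6/7)^{j/2}\sqrt{nA}.$$

Summing over $i$ and $j$, the cost increases by less than $11\cdot4\cdot13.5\sqrt{nA}=594\sqrt{nA}$. Stop when the fractional area is negligible, and round the remaining weights arbitrarily.

Draw the crosscut along the links and one bank of each bead, keeping the weight-one beads on its left and the weight-zero beads on its right. Its length is at most the cost of the string, and it halves the attributes.

For the left side's string, keep the weight-one beads. Replace each other bead by the bank that the crosscut uses, treating that bank as part of a link. This does not increase the cost. Then shrink the beads and push the links slightly to the left. The right side is symmetric. $\square$

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $B$ be a bead of area $A$ with $n$ attributes, one of which is area. Let $\alpha_1,\dots,\alpha_m\ge0$ sum to one. Then $m-1$ crosscuts between the poles, meeting only at the poles, divide $B$ into consecutive slices such that slice $j$ has share $\alpha_j$ of every attribute, up to a negligible error. Each crosscut has length at most $c(B)+C\sqrt{nA}$.*

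*Proof.* Start with the string consisting of one shrunken copy of $B$. Apply Lemma 4 recursively to both sides, to depth $h$. Area is among the attributes, so a region at depth $i$ has area at most $(2/3)^iA$. Up to a negligible error, every string cost and crosscut length is at most

$$c(B)+600\sqrt{nA}\sum_{i\ge0}(2/3)^{i/2}.$$

Thus $C=3300$ works for every $h$. Take $h$ large and merge consecutive slices to approximate the given shares. $\square$

**Theorem 3.** *For all $k\ge2$, $d\ge1$, and $z\ge2$,*

$$\frac{k(z+d)}{63}\ \le\ Z(k,d,z)\ \le\ k\left(2\sqrt z+C\sqrt{d+1}\right)^2.$$

*The upper bound can be met by every district individually.*

*Proof.* Choose any two poles for $R$, add area as an attribute, and apply Proposition 1 with equal shares. Each district has perimeter at most $2P(R)+2C\sqrt{nA(R)}$ and area negligibly far from $A(R)/k$. This gives the upper bound.

Since $\tau\ge k$, Theorem 1 gives $Z\ge k(\sqrt z-1)^2\ge kz/12$. We also have $Z\ge kd/51$, by Theorem 2 if $d\ge2$ and by the previous bound if $d=1$. Together these give the lower bound. $\square$

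## 5. The Leading Constants

Is the example in Theorem 1 the worst one when $z$ is large? In this section, $R$ has area $A$, perimeter $P$, and inverse score $z$. By Theorem 3, we may assume that $z$ is large. Set

$$\gamma=z^{-1/4},\qquad N=\lceil1/\gamma\rceil.$$

Then $P/N$ and $N\sqrt A$ are both $O(\gamma)P$. Choose equally spaced points $x_1,\dots,x_N$ around $\partial R$, none of them a vertex.

### 5.1. Many Districts

**Theorem 4.** *Fix $k\ge2$ and $d\ge1$. As $z\to\infty$,*

$$(\rho^2k-4)z-O(\sqrt z)\ \le\ Z(k,d,z)\ \le\ (\rho^2k+4)z+O(z^{3/4}).$$

*Proof.* The lower bound follows from Theorem 1, since $\tau^2/k\ge\rho^2k-2\rho(\rho-1)\ge\rho^2k-4$.

For the upper bound, cut $R$ along a nearly shortest crosscut from $x_1$ to $x_2$. The costs of the two resulting beads sum to $P$, up to a negligible error. Apply Lemma 2 at each remaining $x_i$. This partitions $R$ into beads $B_1,\dots,B_N$, where one bank of $B_i$ is the boundary arc from $x_i$ to $x_{i+1}$ (indices modulo $N$). Each bead costs at least $P/N$, and the total is at most $P+6N\sqrt A$. Hence any $m$ of them cost at most $mP/N+6N\sqrt A$.

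Divide a circle of length one into $N$ equal arcs. Spread the attributes of $B_i$, including area, uniformly over arc $i$. By adding multiples of area, we may assume that these densities are positive. Necklace splitting gives each district $j$ an equal share, consisting of $h_j\ge1$ intervals of total length $\lambda_j$. Here $\sum_jh_j\le kn$ and $\sum_j\lambda_j=1$.

Omitting the largest gap between the intervals of district $j$ leaves an arc that contains them all and has length

$$\ell_j\le1-\frac{1-\lambda_j}{h_j}.$$

Let $\varphi(h)=(1-1/h)^2$. Convexity in $\lambda_j$ gives $\ell_j^2\le\varphi(h_j)+\lambda_j$. The function $\varphi$ is increasing and concave on the positive integers: it is concave for $h\ge3/2$, and its first two increments are $1/4$ and $7/36$. Therefore

$$\sum_j(2\ell_j)^2\le4k\varphi(n)+4=\rho^2k+4.\tag{3}$$

The arc of district $j$ meets the arcs of at most $\ell_jN+2$ consecutive beads. Use Proposition 1 to give district $j$ a slice of each of these beads, with the share prescribed by the necklace splitting (possibly zero). In each bead, order the slices by increasing $j$, starting from $\partial R$. The perimeters of the slices of district $j$ sum to at most $(2\ell_j+O(\gamma))P$.

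It remains to join the slices. Near $x_i$, they form wedges whose labels increase through $B_{i-1}$ and then decrease through $B_i$. Let $j_1<\dots<j_r$ be the labels that appear in both beads, and let $\eta$ be tiny. For $m=1,\dots,r$, take the band of points at $\ell_\infty$-distance between $(m-1)\eta$ and $m\eta$ from $x_i$. Within this band, replace each label $j$ by $\min\{j,j_m\}$.

The $m$th band joins the two slices labeled $j_m$, and slices lose only their tips. All districts are now contiguous, and their perimeters and attributes have changed negligibly. Their areas are negligibly far from $A/k$, so (3) gives the result. $\square$

### 5.2. Double Districts

In the three-road example, equality in (2) calls for perimeters $P$ and $4P/3$, with areas in the ratio $3:4$. We show that every double district can do essentially as well.

**Theorem 5.** *As $z\to\infty$, we have $Z(2,2,z)=\frac{49}{18}z+O(z^{3/4})$.*

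*Proof.* Theorem 1 gives the lower bound. The upper bound has four steps.

**Step 1: Replace the region by a tree.** Begin with the single cell $R$, and mark $x_1,\dots,x_N$. While some cell has at least three marks, choose three of them. Cut the cell by a fork from Lemma 1(a), perturbed so that its feet avoid all marks. Mark the fork's center in all three new cells.

Each new cell has at least two marks. Each cut reduces the sum of $(\text{number of marks}-2)$ over the cells by one. So, after $N-2$ cuts, every cell is a bead whose poles are its two marks. The marks and cells form the vertices and edges of a tree $T$. Its leaves are the $x_i$, and its other vertices have degree three.

Start with the closed walk around $\partial R$. Whenever a fork is added, insert at each foot an excursion to the center and back. Call the final walk the *tour*. It goes around $T$ and uses each bank of each cell once. The forks have total length $O(\gamma)P$.

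Scale so that the tour has length one. Then $P=1-O(\gamma)$, and the tour has length $O(\gamma)$ between consecutive leaves. In particular, every cell has perimeter $O(\gamma)$.

A *branch* at a vertex $v$ is a component of $T-v$, together with $v$ and the edge that joins them. Its banks form a cyclic interval of the tour, whose length is the branch's *weight*. Choose a centroid vertex $a$, at which every branch has weight at most $1/2+O(\gamma)$. It has degree three. Parametrize the tour by $[0,1]$, starting at $a$.

**Step 2: Turn walks into plans.** Suppose that the cells are colored red and blue. Let $\Gamma$ be a cyclic interval of the tour that ends at vertices and has length $w\in[0,1]$. Let $W$ be a walk of length $\ell$ along banks that joins the ends of $\Gamma$. Call $(\Gamma,W)$ *valid* if, together, they use each bank of a red cell an odd number of times and each bank of a blue cell an even number of times. Put

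$$X=w+\ell,\qquad Y=1-w+\ell.$$

We claim that a valid pair gives a plan with perimeters at most $X+O(\gamma)$ and $Y+O(\gamma)$, whose first district differs negligibly in area from the union of the red cells. Moreover, for up to three cells with a pole on $W$, we may instead prescribe the share of the cell's attributes and area that goes to the first district.

Indeed, the closed walk formed by $\Gamma$ and $W$ has odd winding number precisely on the red cells. To prescribe a share of a cell, cut it with Proposition 1 and add to $W$ a loop around the slice that should change sides. This adds length $O(\gamma)$.

Next, move the ends of $\Gamma$ along the tour by $O(\gamma)$ to two distinct leaves, and extend $W$ by the same stretches. Excursions cancel modulo two, so we may now replace $\Gamma$ by the corresponding arc of $\partial R$. This arc and its complement have lengths at most $w+O(\gamma)$ and $1-w+O(\gamma)$.

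Push $W$ into the interior of $R$, except at its ends, and put it in general position. At each crossing, reverse the loop between the two visits and pull the strands apart, as in a 2-opt move. This removes one crossing, keeps a single walk, and changes winding parities only on a negligible area. The result is a crosscut, and the claim follows.

**Step 3: Choose the colors.** Given $y\in S^3\subset\mathbb R^4$, divide $[0,2]$ into consecutive intervals of lengths $2y_1^2,\dots,2y_4^2$. Give the $i$th interval the sign of $y_i$. The tour occupies only $[0,1]$. For each cell $B$, let $g_y(B)$ be the fraction of its longer bank that is positive, with ties between banks broken in advance.

Let $\psi(t)=\max\{-1,\min\{1,\sqrt2\,t\}\}$. The map

$$y\ \mapsto\ \sum_B\left(g_y(B)-\tfrac12\right)\left(f_1(B),\,f_2(B),\,\frac{A(B)}{A}\right)+\left(0,\,0,\,\frac{\psi(y_4)}{14}\right)$$

is continuous and odd. By the Borsuk-Ulam theorem, it has a zero $y$, and we may assume that $y_4\ge0$. Giving share $g_y(B)$ of each cell to the first district halves both attributes. That district's share of the area is

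$$\alpha=\tfrac12-\tfrac1{14}\psi(y_4)\in\left[\tfrac37,\tfrac12\right].$$

There are at most three sign changes in $(0,1)$. Move each one back to the start of the bank containing it, and call the resulting vertices *special*. Color a cell red if its longer bank is now positive, and blue otherwise. The colors agree with $g_y$ except on at most three cells, each of which has a special pole.

By Step 2, any valid pair whose walk visits the special vertices gives an $\varepsilon$-balanced plan with score at most

$$\left(\frac{X^2}{2\alpha}+\frac{Y^2}{2(1-\alpha)}+O(\gamma)\right)z.\tag{4}$$

**Step 4: Choose the walk.** There are three cases.

*Case 1: $\alpha>3/7$.* Here $2y_4^2<1$, so the fourth interval misses the tour. There are at most two sign changes, and the positive part of the tour is a cyclic interval $\Gamma$. Any special vertices are at its ends.

Let $W$ follow the path of $T$ between these ends, using the shorter bank of each cell. Cells on this path have exactly one bank in $\Gamma$, and all other cells have both or neither. The pair is therefore valid, and $\ell\le\min\{w,1-w\}$. Thus $X,Y\le1$, and the leading coefficient in (4) is at most $7/6+1<49/18$.

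In the remaining cases, $\alpha=3/7$. The leading coefficient in (4) is then $\frac7{24}\Phi(X,Y)$, where $\Phi(X,Y)=4X^2+3Y^2$. It suffices to obtain

$$\Phi(X,Y)\le\Phi(1,\tfrac43)=\tfrac{28}3.\tag{5}$$

*Case 2: one branch at $a$ contains all special vertices.* Let its weight be $\beta\le1/2+O(\gamma)$. Each of the other two branches has a single color. Let $\Gamma$ consist of those that are red.

Let $W$ go around the first branch, using both banks of each red cell and the shorter bank of each blue cell twice. The pair is valid, with $\ell\le\beta$ and $w\le1-\beta$. Up to $O(\gamma)$, we have $X\le1$, $Y\le3/2$, and $X+Y\le2$. By convexity,

$$\Phi(X,Y)\le\max\{\Phi(1,1),\Phi(\tfrac12,\tfrac32)\}+O(\gamma)=\tfrac{31}4+O(\gamma)<\tfrac{28}3.$$

*Case 3: no branch at $a$ contains all special vertices.* Then $a$ lies on a path between two of them. Extend the subtree spanned by the special vertices to a subtree $H$ with exactly three leaves, all of which are leaves of $T$. Since $H$ contains $a$ and the special vertices, each branch hanging from $H$ has a single color.

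The leaves of $H$ divide the tour into intervals $\Gamma_1,\Gamma_2,\Gamma_3$, with lengths $w_1+w_2+w_3=1$. For each $j$, define a walk $W_j$ as follows.

- Follow the path between the ends of $\Gamma_j$. Use the bank off $\Gamma_j$ for red cells and the bank on $\Gamma_j$ for blue cells.
- Go out and back along the third leg of $H$. Use both banks of each red cell and the shorter bank of each blue cell twice.
- Go once around each hanging branch that is red and off $\Gamma_j$, or blue and on $\Gamma_j$.

Each pair $(\Gamma_j,W_j)$ is valid, and $W_j$ visits all of $H$. Compare the length of $W_j$ with $1-w_j$, the total length of the banks off $\Gamma_j$. Red cells contribute equally to both. The other differences are as follows.

| Blue part | Location | Difference |
|---|---|---|
| Cell of $H$ with bank lengths $u\ge v$ | longer bank on $\Gamma_j$ | $+(u-v)$ |
| Cell of $H$ with bank lengths $u\ge v$ | longer bank off $\Gamma_j$ | $-(u-v)$ |
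| Hanging branch of weight $u$ | on $\Gamma_j$ | $+u$ |
| Hanging branch of weight $u$ | off $\Gamma_j$ | $-u$ |

Each blue part has a plus sign for exactly one $j$. Let $t_j$ be the sum of the plus terms for $j$, let $t=t_1+t_2+t_3$, and let $\delta_j=2t_j-t$. Then $W_j$ has length $1-w_j+\delta_j$, so

$$X_j=1+\delta_j,\qquad Y_j=2-2w_j+\delta_j,\qquad Y_1+Y_2+Y_3=4-t.$$

All $X_j$ and $Y_j$ are nonnegative. Assume that $t_1$ is the largest of the $t_j$, and write $\delta=\delta_1$. If $\delta\le0$, then every $X_j\le1$ and some $Y_j\le4/3$, which gives (5).

So suppose that $\delta>0$ and that (5) fails for $j=2,3$. We have $t\ge\delta$ and $\delta_2,\delta_3\le-\delta$. Hence $X_j\le1-\delta$ and $4/3<Y_j\le2-\delta$ for $j=2,3$, which implies $\delta<2/3$. In this range,

$$\Phi\left(1-\delta,\tfrac43+\tfrac\delta2\right)=\tfrac{28}3-4\delta+\tfrac{19}4\delta^2\le\tfrac{28}3.$$

Thus $Y_2,Y_3>4/3+\delta/2$. It follows that $\delta<4/9$ and $Y_1<4/3-2\delta$. Consequently,

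$$\Phi(X_1,Y_1)\le\Phi\left(1+\delta,\tfrac43-2\delta\right)=\tfrac{28}3-8\delta+16\delta^2\le\tfrac{28}3.$$

So one of the three walks satisfies (5), and its plan has score at most $\left(\frac{49}{18}+O(\gamma)\right)z$. $\square$

## 6. Conclusion and Future Work

When boundaries may be drawn anywhere, the double district hypothesis of Belotti et al. (2025) holds with a compactness guarantee. Every majority-minority simple polygon can be split into two contiguous majority-minority districts of nearly equal population. As the polygon's inverse score grows, the worst-case loss factor tends to exactly $49/18$. For $k$ districts sharing the same two attributes, the limiting factor is within 4 of $16k/9$.

The upper bounds have limitations. They may use very narrow corridors, they do not respect precincts or counties, and their error terms have large constants. They do not give useful numerical guarantees at the scores of typical districts.

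In future work, it would be valuable to find the best factor for small $z$, for example for convex regions. We also leave open the exact limiting factor for general $k$ and $d$. Theorem 1 suggests $(1+(k-1)\rho)^2/k$, which is $(4k-1)^2/(9k)$ for majority-minority districts.
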